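# Regularized Steepest Guidance: Global Convergence without a Log-Sobolev Inequality, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Steepest Guidance (Takakura et al., 2026) aligns a flow or diffusion model with a concave reward functional at inference time. Its known convergence guarantee requires a uniform log-Sobolev inequality (LSI) and pointwise bounds on derivatives of the unknown optimal path. We show that global convergence requires neither: it holds for every data distribution with finite variance and every concave reward with bounded first variation. We then determine the worst-case optimality gap as a function of the guidance strength $\lambda$. For Lipschitz first variations, it is $\Theta(1/\lambda)$ on data satisfying an LSI and $\Theta(1/\log\lambda)$ on compactly supported data. For linear rewards, and more generally for rewards that are smooth in the measure, both rates are squared. The upper and lower bounds also match in the smoothness parameter.

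## 1 Introduction

Inference-time alignment steers a pretrained generative model toward high reward without retraining it. Given the model's output law $\pi_1$ and a reward functional $R$, the goal is to maximize
$$J_\eta(\mu)=R[\mu]-\eta^{-1}\mathrm{KL}(\mu\mid\pi_1).$$
Doob's $h$-transform solves this problem exactly, but its usual Monte Carlo estimates are biased. For non-linear $R$, it also depends on the maximizer being sought.

Takakura et al. (2026) proposed Regularized Steepest Guidance as an alternative. Its drift is linear in the first variation of $R$ and has a strength parameter $\lambda$. Their main theorem bounds the optimality gap by $O(\varepsilon)$, where $\varepsilon$ is the starting time, plus $\lambda^{-2}$ times a weighted integral of LSI and regularity constants.

That theorem leaves three issues open. Its LSI hypothesis excludes data supported on separated clusters and data with heavy tails. Its regularity hypothesis concerns the unknown maximizers, and fails even for Gaussian data with reward $\sin x$. Finally, no lower bound on the gap is given.

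We address all three for the unmodified algorithm. Our contributions are the following.

- **Convergence for arbitrary data.** The gap tends to zero as $\lambda\to\infty$ and $\varepsilon\to0$, with no functional inequality and no regularity condition. The first variation may be discontinuous (Theorem 1).
- **Rates from hypotheses on the data and reward alone.** We bound the gap by an explicit noise scale $s_\lambda$, or by its square, uniformly in $\varepsilon$. We also recover the earlier theorem with its supremum norms replaced by $L^2$ norms (Theorem 2).
- **Matching lower bounds.** Every entry of the following table of worst-case gaps is sharp, and so is the transition between its columns (Theorem 3).

| Data | Concave $R$, Lipschitz first variation | In addition, $R$ linear or smooth |
|---|---|---|
| LSI | $\Theta(1/\lambda)$ | $\Theta(1/\lambda^2)$ |
| Compact support | $\Theta(1/\log\lambda)$ | $\Theta(1/\log^2\lambda)$ |

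### 1.1 Related Work

**Guarantees for inference-time alignment.** The closest work is Takakura et al. (2026). The algorithm, the time-dependent objective and the differential identities in Proposition 1 are theirs.

For linear rewards, Nitanda et al. (2026) analyze the related velocity-aware slowly annealed Langevin dynamics, building on Guo et al. (2025). They allow LSI constants to vanish at some times, as we do. Their error bound is inversely proportional to the slowdown, provided a correction field of the guided path has finite exponential action. We impose no such condition.

Howard and Nüsken (2026) track the optimum of a non-linear reward exactly by attaching Feynman–Kac weights to the particles. Our results concern unweighted dynamics. Dandapanthula and Boffi (2026) study the bias caused by finite-sample guidance estimates, whereas our lower bounds hold with exact guidance.

**Optimization over probability measures.** We use the entropy sandwich from the analysis of mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022). The proof of Theorem 1 passes to the limit in an energy balance, in the spirit of Sandier and Serfaty (2004). The lower bounds draw on the observation that diffusion samplers commit to a cluster at a positive noise level (Biroli et al., 2024).

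## 2 Preliminaries

Write $p=\pi_1$ for the data distribution on $\mathbb R^d$, and assume $\mathrm{Var}(p)=\mathbb E|X-\mathbb EX|^2<\infty$ for $X\sim p$. Let
$$\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|,\qquad I(\mu\mid\nu)=\mathbb E_\mu|\nabla\log(\mu/\nu)|^2.$$
A measure $\nu$ satisfies LSI$(a)$ if $2a\,\mathrm{KL}(\cdot\mid\nu)\le I(\cdot\mid\nu)$. The condition is empty when $a=0$.

### 2.1 Flow and Diffusion Models in Noise Coordinates

Both base models considered by Takakura et al. have the form
$$dY_t=\Big(\frac{a_t'}{a_t}Y_t+\sigma_t^2\nabla\log\pi_t(Y_t)\Big)dt+\sigma_t\,dW_t,\qquad t\in[\varepsilon,1].$$
For the memoryless flow, $a_t=t$ and $\sigma_t^2=2(1-t)/t$, and we set $s(t)=(1-t)^2/t^2$. For the diffusion, $a_t=\sqrt t$ and $\sigma_t^2=1/t$, and we set $s(t)=(1-t)/t$. In both cases $-s'(t)=\sigma_t^2/a_t^2$, and $Y_t/a_t$ has law
$$p_s=p*\mathcal N(0,sI).$$

We assume $0<\varepsilon\le1/2$ and index the rescaled process by $s$, which decreases from $S=s(\varepsilon)\ge1/(2\varepsilon)\ge 1$ to $0$. Elapsed time is $\tau=S-s$, and **a dot denotes $d/d\tau=-d/ds$**.

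Let $K_s(y,\cdot)$ be the law of $X\sim p$ given $X+\sqrt sZ=y$, where $Z$ is an independent standard Gaussian. This is the transition kernel of the base model from level $s$ to level $0$, and $K_0$ is the identity. It acts on functions as $K_s\phi$ and on measures as $\mu K_s$.

### 2.2 Regularized Steepest Guidance

Replacing $(R,\lambda,\eta)$ by $(\eta R,\lambda/\eta,1)$ preserves the algorithm and multiplies the gap by $\eta$. We therefore set $\eta=1$.

Throughout, $R$ is a concave functional on probability measures. Its first variation $\phi^\rho=\frac{\delta R}{\delta\mu}[\rho]$ is jointly measurable and satisfies
$$\sup\phi^\rho-\inf\phi^\rho\le B\qquad\text{for all }\rho.$$
Some results use one or both of the following conditions, for all $\rho,\rho'$:
$$\text{(L)}\quad \mathrm{Lip}(\phi^\rho)\le L,\qquad\qquad \text{(M)}\quad \mathrm{Lip}(\phi^\rho-\phi^{\rho'})\le M\,\mathrm{TV}(\rho,\rho').$$
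Boundedness and (L) are already standing assumptions in Takakura et al. Linear rewards satisfy (M) with $M=0$. Rao's quadratic entropy and the negative squared MMD satisfy all these conditions when the kernel is bounded and Lipschitz.

Define
$$F_s(\mu)=R[\mu K_s]-\mathrm{KL}(\mu\mid p_s),\qquad f_s^\mu=K_s\phi^{\mu K_s},\qquad \nu_s^\mu\propto e^{f_s^\mu}p_s.$$
In these coordinates, Regularized Steepest Guidance is
$$dX=\big[(1+\lambda)\nabla\log p_s(X)+\lambda\nabla f_s(X)\big]d\tau+\sqrt{1+2\lambda}\,dW_\tau,\qquad X_S\sim p_S,\tag{1}$$
where $\mu_s$ is the law of $X_s$ and $f_s=f_s^{\mu_s}$. We write $\nu_s=\nu_s^{\mu_s}$. As in the original analysis, the process is taken as given: our upper bounds apply to every weak solution of (1) on $(0,S]$.

Let $\mu_s^*$ be the maximizer of $F_s$, which exists by Lemma 2. Set $F_s^*=F_s(\mu_s^*)$, $f_s^*=f_s^{\mu_s^*}$, and
$$G_s=F_s^*-F_s(\mu_s),\qquad D(s)=F_0^*-F_s^*.$$
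Since $F_0=J_1$, **the optimality gap of the output is $G_0$**. It also bounds $\mathrm{KL}(\mu_0\mid\mu_0^*)$.

### 2.3 The Existing Guarantee

An *LSI profile* is a bounded measurable function $\alpha_s\ge0$ such that $\nu_s^\mu$ satisfies LSI$(\alpha_s)$ for all $s$ and $\mu$. Define
$$\omega(s)=\exp\Big(-\frac\lambda2\int_0^s\alpha\Big),\qquad \Phi_s=|\nabla f_s^*|^2,\qquad \Psi_s=\Delta f_s^*+\nabla f_s^*\cdot\nabla\log\mu_s^*.$$
Takakura et al. (2026, Section 4.1) assume $\alpha_s>0$ and $\|\Phi_s\|_\infty,\|\Psi_s\|_\infty\le C_s<\infty$ for all $s\in[0,S]$. They conclude that
$$G_0=O\Big(\varepsilon+\frac1{\lambda^2}\int_0^S\frac{C_s^2}{\alpha_s^2}\,w_\lambda(s)\,ds\Big),\qquad w_\lambda=\lambda\alpha\omega^2.\tag{2}$$

The bound on $\Psi_s$ is restrictive because scores are unbounded. For $p=\mathcal N(0,1)$ and $R[\rho]=\int\sin x\,d\rho$,
$$f_s^*(y)=e^{-s/(2+2s)}\sin\frac{y}{1+s},\qquad \Psi_s=(f_s^*)''+\big((f_s^*)'\big)^2-\frac{y\,(f_s^*)'}{1+s}.$$
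Thus $C_s=\infty$ for every $s$.

## 3 Global Convergence for Concave Reward Functionals

All our bounds start from the evolution of the gap.

**Proposition 1.** *The limit $X_0=\lim_{s\downarrow0}X_s$ exists almost surely. Its law $\mu_0$ satisfies $\int\phi\,d(\mu_sK_s)\to\int\phi\,d\mu_0$ for all bounded measurable $\phi$. The functions $F_s(\mu_s)$ and $G_s$ are locally absolutely continuous on $(0,S]$, and for almost every $s$,*
$$\frac d{d\tau}F_s(\mu_s)=\lambda I(\mu_s\mid\nu_s)+\tfrac12I(\mu_s\mid p_s),\tag{3}$$
$$\dot G_s=-\lambda I(\mu_s\mid\nu_s)+\tfrac12\big[I(\mu_s^*\mid p_s)-I(\mu_s\mid p_s)\big].\tag{4}$$
*Moreover, for every $s$,*
$$\mathrm{KL}(\mu_s\mid p_s)\le R[\mu_sK_s]-R[p]\le B,\qquad G_s\le B,\qquad G_0\le G_s+D(s).\tag{5}$$

Takakura et al. derived (3) and (4). Appendix B justifies them under our weaker hypotheses and treats the endpoint $s=0$.

### 3.1 Convergence for Arbitrary Data

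**Theorem 1.** *For every $p$ with finite variance, every concave $R$ with first variations of oscillation at most $B$, and every $\varepsilon_0\in(0,1/2]$,*
$$\limsup_{\lambda\to\infty}\ \sup_{0<\varepsilon\le\varepsilon_0}G_0\ \le\ \tfrac12e^B\,\mathrm{Var}(p)\,\varepsilon_0.$$
*In particular, $G_0\to0$ whenever $\lambda\to\infty$ and $\varepsilon\to0$, at any relative speed.*

The proof is in Appendix C. By (3), a large $\lambda$ makes $I(\mu_s\mid\nu_s)$ small on average. Without an LSI this does not control the gap directly, but it does bring $\mu_s$ close to $\mu_s^*$ in total variation. That suffices to make the bracket in (4) asymptotically non-positive, so the gap stays as small as it was initially.

### 3.2 Convergence Rates

The rates are governed by the *freezing scale*
$$s_\lambda=\int_0^1\omega(s)\,ds.$$
Roughly, this is the noise level below which the LSI no longer guarantees mixing in the time that remains.

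**Theorem 2.** *Let $\alpha$ be any LSI profile and let $N=2d+4B+9$.*

*(i) Under (L),*
$$G_0\le(B+2NL^2)\,s_\lambda.$$

*(ii) Under (L) and (M),*
$$G_0\le\Big(2B+\tfrac12N^4L^2(L+M)^2\Big)s_\lambda^2+N^2L^2\,\frac{s_\lambda}{\lambda}.$$

*(iii) Without either condition, $c_s=\|2\Psi_s-\Phi_s\|_{L^2(\mu_s^*)}$ is finite for every $s>0$, and*
$$\sqrt{G_0}\le\omega(S)^2\sqrt{G_S}+\tfrac12\int_0^Sc_s\,\omega(s)^2\,ds.$$

*If $p$ is log-concave, (i) and (ii) hold with $N=1$.*

The proof is in Appendix D. Part (iii) contains the earlier theorem. Indeed, $\omega(S)^2+\int_0^S w_\lambda=1$, so when $\alpha>0$ Jensen's inequality gives
$$G_0\le\omega(S)^2G_S+\frac1{4\lambda^2}\int_0^S\frac{c_s^2}{\alpha_s^2}\,w_\lambda\,ds.$$
Here $c_s\le3C_s$, and $G_S=O(\varepsilon)$ by Lemma 3. This yields (2).

Parts (i) and (ii) involve neither $\varepsilon$ nor the optimal path. The next result bounds $s_\lambda$ using only the data and $B$.

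**Corollary 1.** *Assume (L) and $\lambda\ge2$.*

*(a) If $p$ satisfies LSI$(a)$ with $a>0$, one can take $s_\lambda\le2e^B(1+1/a)/\lambda$. Hence $G_0=O(1/\lambda)$, and $G_0=O((1+M)^2/\lambda^2)$ under (M).*

*(b) If $p$ is supported in a ball of radius $r$, one can take*
$$s_\lambda\le\frac{8r^2}{\log\lambda}+\frac{12e^B(4r^2+1)}{\sqrt\lambda}.$$
*Hence $G_0=O(1/\log\lambda)$, and $G_0=O((1+M)^2/\log^2\lambda)$ under (M).*

This is also proved in Appendix D. Part (a) gives the rate $\lambda^{-2}$ for the example of Section 2.3. Part (b) covers separated clusters, discrete data and data on compact manifolds.

## 4 Optimality of the Rates

Fix $d\ge2$. For $M\in[0,\infty]$, consider all concave rewards with $B=L=3$ that satisfy (M), where $M=\infty$ means that (M) is dropped. Let $\mathcal G(\lambda,M)$ be the supremum of $G_0$ over these rewards and over one of two classes of data:

- **Class I:** $p$ satisfies LSI$(1)$. Set $h=1/\lambda$.
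- **Class II:** $p$ is supported in a ball of radius $3$. Set $h=1/\log\lambda$.

**Theorem 3.** *There are absolute constants $c,\lambda_0>0$ and a constant $C_d$ such that, for both classes and all $\lambda\ge\lambda_0$, $M\in[0,\infty]$ and $\varepsilon\in(0,1/2]$,*
$$c\,\min\{h,(1+M)^2h^2\}\ \le\ \mathcal G(\lambda,M)\ \le\ C_d\,\min\{h,(1+M)^2h^2\}.$$
*A gap of at least $ch^2$ already occurs for a linear reward.*

The proof is in Appendix E. The hard instances, which depend on $\lambda$, have one coarse coordinate and one fine coordinate of width about $\sqrt h$. The reward couples the two, so the correct distribution of the coarse coordinate becomes apparent only when the fine one is resolved. By then the coarse coordinate no longer mixes.

Two consequences follow. The regularity condition behind (2) cannot simply be deleted while keeping a uniform $\lambda^{-2}$ rate. And on multimodal data, reaching a gap $\epsilon$ can require $\lambda=\exp(\Omega(\epsilon^{-1/2}))$, even for a linear reward with exact guidance.

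## 5 Conclusion

Regularized Steepest Guidance converges globally for all finite-variance data and all concave rewards with bounded first variation. The mixing of the data and the smoothness of the reward determine its speed, and we have identified the sharp dependence on the guidance strength for two natural data classes.

Like the original theorem, these results concern the continuous-time population dynamics with exact scores. Theorem 1 gives no rate, and we do not claim that the dependence on $d$, $B$ or $L$ in Theorem 2 is optimal.

## A Auxiliary Lemmas

Besides Pinsker's inequality $2\,\mathrm{TV}\le\sqrt{2\,\mathrm{KL}}$, we use the following standard facts.

**(F1) Entropy inequality.** We have $\mathbb E_\mu U\le\mathrm{KL}(\mu\mid\nu)+\log\mathbb E_\nu e^U$. In particular, if $\log\mathbb E_\nu e^{tU}\le vt^2/2$ for all $t>0$, then $\mathbb E_\mu U\le\sqrt{2v\,\mathrm{KL}(\mu\mid\nu)}$.

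**(F2) Fokker–Planck equations.** Let a weakly continuous curve of probability measures solve $\dot\mu=\kappa\Delta\mu-\mathrm{div}(V\mu)$ on a compact interval, with $\kappa>0$ and $\int\mathbb E_\mu|V|^2d\tau<\infty$. Then it is the marginal flow of a weak solution of the corresponding SDE (Trevisan, 2016).

If the initial law also has finite entropy and second moment, then $\int\mathbb E_\mu|\nabla\log\mu|^2d\tau<\infty$, and $\int\mu\log\mu$ is absolutely continuous with derivative $\mathbb E_\mu[(V-\kappa\nabla\log\mu)\cdot\nabla\log\mu]$ (Bogachev et al., 2015, §7.4; Ambrosio et al., 2008, Ch. 10).

**(F3) Log-Sobolev inequalities.** If $p$ satisfies LSI$(a)$, then $p_s$ satisfies LSI$((1/a+s)^{-1})$. Tilting by a function of oscillation at most $B$ loses at most a factor $e^{B}$ (Bakry et al., 2014). If $p$ is supported in a ball of radius $r$, then $p_s$ satisfies LSI$\big(e^{-4r^2/s}/(6(4r^2+s))\big)$ (Chen et al., 2021, Corollary 1).

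**(F4) Girsanov's theorem.** Suppose two SDEs with noise $\sqrt{1+2\lambda}\,dW$ have the same initial law, are unique in law, and have drifts that differ by a bounded field $\lambda e$. The KL divergence of the first path law from the second is at most $\frac\lambda4\mathbb E\int|e|^2d\tau$, with the expectation under the first law. The same holds for stopped processes.

Concavity of $R$ gives
$$R[\rho']\le R[\rho]+\int\phi^\rho\,d(\rho'-\rho).\tag{6}$$
Consequently $|R[\rho]-R[\rho']|\le B\,\mathrm{TV}(\rho,\rho')$ and $\int(f_s^\mu-f_s^{\mu'})\,d(\mu-\mu')\le0$.

**Lemma 1 (Posterior estimates).** *For $s>0$, let $Q_s(y)=\mathbb E[|Z|^2\mid X+\sqrt sZ=y]$. Let $g_s=K_s\phi$, where $\phi$ has oscillation at most $B$.*

*(a) We have $\partial_sg_s=\frac12\Delta g_s+\nabla\log p_s\cdot\nabla g_s$, and*
$$|\nabla\log p_s|^2\le\frac{Q_s}s,\quad |\Delta\log p_s|\le\frac{d+Q_s}s,\quad |\nabla g_s|^2\le\frac{B^2Q_s}s,\quad |\Delta g_s|\le\frac{BQ_s}s.$$

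*(b) We have $|\nabla g_s|\le\mathrm{Lip}(\phi)\,Q_s$. For log-concave $p$, $|\nabla g_s|\le\mathrm{Lip}(\phi)$.*

*(c) We have $\mathbb E_\mu Q_s\le4\,\mathrm{KL}(\mu\mid p_s)+2d$. If $\mu\le e^Bp_s$, then $\|Q_s\|_{L^4(\mu)}\le N$.*

*(d) For $\Theta\in C^2$, the function $s\mapsto\int\Theta(g_s)\,dp_s$ is $C^1$, with derivative $-\frac12\int\Theta''(g_s)|\nabla g_s|^2dp_s$.*

*Proof.* (a) Both $p_s$ and $p_sg_s$ solve the heat equation, which gives the identity. Differentiating the Gaussian kernel gives
$$\nabla\log p_s=-\frac{\mathbb E[Z\mid y]}{\sqrt s},\qquad \nabla^2\log p_s=\frac{\mathrm{Cov}(Z\mid y)-I}{s},$$
$$\nabla g_s=\frac{\mathrm{Cov}(\phi(X),X\mid y)}s,\qquad \Delta g_s=\frac{\mathbb E\big[(\phi(X)-g_s)\,|Z-\mathbb E[Z\mid y]|^2\mid y\big]}s.$$
The four bounds follow.

(b) For independent posterior samples $X,X'$,
$$|\nabla g_s|\le\frac{\mathrm{Lip}(\phi)}{2s}\,\mathbb E[|X-X'|^2\mid y]\le\mathrm{Lip}(\phi)\,Q_s.$$
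For log-concave $p$, the posterior is $1/s$-strongly log-concave, so a $1$-Lipschitz function has posterior variance at most $s$. Apply Cauchy–Schwarz to the covariance in each direction.

(c) Jensen's inequality gives $\mathbb E_{p_s}e^{Q_s/4}\le2^{d/2}$, so the first claim follows from (F1). If $\mu\le e^Bp_s$, then $\mu(Q_s>4B+2d+4t)\le e^{-t}$. The second claim follows because $4\cdot24^{1/4}<9$.

(d) Along the base process, $g_s$ is a bounded martingale with quadratic variation $\int|\nabla g_s|^2d\tau$. Apply Itô's formula. The derivative is continuous because its integrand, evaluated at $X+\sqrt sZ$, is continuous in $s$ and locally bounded in $L^2$. ∎

**Lemma 2 (Entropy sandwich; Nitanda et al., 2022; Chizat, 2022).** *For $s\ge0$, $F_s$ has a unique maximizer, and $\mu_s^*\propto e^{f_s^*}p_s$. In particular $\mu_s^*\le e^Bp_s$. For every $\mu$,*
$$\mathrm{KL}(\mu\mid\mu_s^*)\le F_s^*-F_s(\mu)\le\mathrm{KL}(\mu\mid\nu_s^\mu).$$

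*Proof.* Sublevel sets of $\mathrm{KL}(\cdot\mid p_s)$ are weakly compact in $L^1(p_s)$, and $\mu\mapsto R[\mu K_s]$ is weakly upper semicontinuous by (6). So a maximizer $\mu^*$ exists. By convexity of KL, the slope of $F_s$ at $\mu^*$ toward $\nu_s^{\mu^*}$ is at least $\mathrm{KL}(\mu^*\mid\nu_s^{\mu^*})$, which must therefore vanish. Finally, (6) gives
$$F_s(\mu')-F_s(\mu)\le\mathrm{KL}(\mu\mid\nu_s^\mu)-\mathrm{KL}(\mu'\mid\nu_s^\mu).$$
Taking $\mu'=\mu^*$ and then $\mu=\mu^*$ proves both inequalities, and uniqueness follows. ∎

**Lemma 3 (Optimal values).**

*(a) $D$ is locally Lipschitz on $(0,\infty)$, and $D'(s)=\frac12I(\mu_s^*\mid p_s)$ almost everywhere.*

*(b) $D\ge0$, and $D(s)\to0$ as $s\downarrow0$. Under (L), $D(s)\le(3d+4B)L^2s\le2NL^2s$.*

*(c) $F_s^*-R[p]\le e^B\,\mathrm{Var}(p)/(4s)$.*

*Proof.* (a) Fix $s$. Let $\phi=\phi^{\mu_s^*K_s}$ and $\Lambda(t)=\log\int e^{K_t\phi}dp_t$. By (6), (F1) and Lemma 2,
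$$F_t^*-F_s^*\le\Lambda(t)-\Lambda(s)\qquad\text{for all }t>0.$$
By Lemma 1, $\Lambda$ is $C^1$ with $|\Lambda'(t)|\le e^BB^2d/(2t)$, whatever $s$ is. Hence $F^*$ is locally Lipschitz. Wherever it is differentiable, the displayed inequality forces its derivative to equal $\Lambda'(s)=-\frac12\mathbb E_{\mu_s^*}|\nabla f_s^*|^2$.

(b) Data processing gives $F_s(\mu)\le F_0(\mu K_s)$, so $D\ge0$. For the upper bound, set $u=d\mu_0^*/dp$, $\mu=\mu_0^**\mathcal N(0,sI)$ and $\phi=\phi^{\mu K_s}$. Then $\mathrm{KL}(\mu\mid p_s)\le\mathrm{KL}(\mu_0^*\mid p)\le B$.

Draw $X\sim p$, put $y=X+\sqrt sZ$, and draw $X'\sim K_s(y,\cdot)$ conditionally independently of $X$. The pair $(X,X')$ is exchangeable, so (6) gives
$$D(s)\le R[\mu_0^*]-R[\mu K_s]\le\mathbb E\big[u(X)(\phi(X)-\phi(X'))\big]=\tfrac12\mathbb E\big[(u(X)-u(X'))(\phi(X)-\phi(X'))\big].$$
This is at most $\frac B2\mathbb E|u(X)-u(X')|$. It tends to zero because $\mathbb E|X-X'|^2\le4sd$ and Lipschitz functions are dense in $L^1(p)$.

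Under (L), $\log u$ is $L$-Lipschitz, so $|u(X)-u(X')|\le\frac L2(u(X)+u(X'))|X-X'|$. Therefore
$$D(s)\le\tfrac{L^2}2\,\mathbb E\big[u(X)|X-X'|^2\big]\le L^2\,\mathbb E\big[u(X)(|X-y|^2+|X'-y|^2)\big]=L^2s\,(d+\mathbb E_\mu Q_s).$$
Lemma 1(c) completes the bound.

(c) This is the initial-gap estimate of Takakura et al., whose argument we recall. Let $U$ be $f_s^{p_s}$ centered under $p_s$. Then $|U(y)|\le B\,\mathrm{TV}(K_s(y,\cdot),p)$. The mutual information between $X$ and $y$ is at most $\mathrm{Var}(p)/(2s)$, so Pinsker's inequality gives $\mathbb EU^2\le B^2\mathrm{Var}(p)/(4s)$. By Lemma 2,
$$F_s^*-R[p]\le\log\mathbb Ee^U\le e^BB^{-2}\,\mathbb EU^2.\qquad∎$$

**Lemma 4 (Fisher information comparison).** *For $s>0$, $c_s\le(4B+B^2)N/s$, and for every $\mu$,*
$$\tfrac12\big[I(\mu_s^*\mid p_s)-I(\mu\mid p_s)\big]\le c_s\min\Big\{\sqrt{\mathrm{KL}(\mu\mid\mu_s^*)},\ \sqrt{2\,\mathrm{TV}(\mu,\mu_s^*)}\Big\}.$$

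*Proof.* Let $A=\Delta+\nabla\log p_s\cdot\nabla$. Then $2\Psi_s-\Phi_s=2Af_s^*+|\nabla f_s^*|^2$, and Lemma 1(a,c) bounds $c_s$.

We may assume $I(\mu\mid p_s)<\infty$. Let $w=\sqrt{d\mu/dp_s}$ and $w_*=\sqrt{d\mu_s^*/dp_s}$, both in $H^1(p_s)$. Direct differentiation gives $Aw_*=\frac14(2\Psi_s-\Phi_s)w_*\in L^2(p_s)$. Since $I(\mu\mid p_s)=4\int|\nabla w|^2dp_s$, convexity and integration by parts give
$$I(\mu_s^*\mid p_s)-I(\mu\mid p_s)\le8\int\nabla w_*\cdot\nabla(w_*-w)\,dp_s=8\int(w-w_*)Aw_*\,dp_s\le2c_s\|w-w_*\|_{L^2(p_s)}.$$
The squared Hellinger distance $\|w-w_*\|_{L^2(p_s)}^2$ is bounded by both $\mathrm{KL}$ and $2\,\mathrm{TV}$. ∎

## B Proof of Proposition 1

Fix $s'>0$. Steps 1–3 take place on $[s',S]$. Let $V_s$ be the drift in (1), and let $\ell_s=\log(\mu_s/p_s)$.

**Step 1: integrability.** When $f$ is set to zero, (1) has a locally Lipschitz drift, and $p_s$ solves its Fokker–Planck equation. By (F2), this *reference process* exists and has marginals $p_s$.

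Stop both processes on leaving the ball of radius $n$. Let $E_n(\tau)$ be the KL divergence of the stopped guided path law from the stopped reference path law, up to time $\tau$. By (F4), Lemma 1(a), and (F1) applied as in Lemma 1(c), $E_n$ is bounded and
$$E_n(\tau)\le\frac{\lambda B^2}{4s'}\int_0^\tau\big(4E_n(t)+2d\big)\,dt.$$
Grönwall's inequality bounds $E_n$ uniformly in $n$. By lower semicontinuity, $\mathrm{KL}(\mu_s\mid p_s)$ is bounded on $[s',S]$. Hence so are $\mathbb E_{\mu_s}Q_s$ and $\mathbb E_{\mu_s}|V_s|^2$.

Thus (F2) applies. By Lemma 1(a), all the Itô expansions below have integrable drifts and square-integrable martingale parts. The same bounds justify the integrations by parts, using spatial cutoffs.

**Step 2: the entropy.** Itô's formula and integration by parts give
$$\frac d{d\tau}\mathbb E_{\mu_s}\log p_s=\mathbb E_{\mu_s}\Big[\big(V_s-\lambda\nabla\log\mu_s-\tfrac12\nabla\log p_s\big)\cdot\nabla\log p_s\Big].$$
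Subtracting this from (F2), with $\kappa=\lambda+\frac12$, yields
$$\frac d{d\tau}\mathrm{KL}(\mu_s\mid p_s)=\lambda\,\mathbb E_{\mu_s}[\nabla f_s\cdot\nabla\ell_s]-(\lambda+\tfrac12)\,\mathbb E_{\mu_s}|\nabla\ell_s|^2.\tag{7}$$

**Step 3: the reward.** Let $\rho_s=\mu_sK_s$. For bounded $\phi$, Itô's formula and Lemma 1(a) give
$$\frac d{d\tau}\int\phi\,d\rho_s=\lambda\,\mathbb E_{\mu_s}\big[\nabla K_s\phi\cdot(\nabla f_s-\nabla\ell_s)\big].\tag{8}$$
Write $K_s(y,dx)=k_s(y,x)\,p(dx)$. The right side of (8) equals $\int\phi j_s\,dp$, where
$$j_s(x)=\lambda\,\mathbb E_{\mu_s}\big[\nabla_yk_s(\cdot,x)\cdot(\nabla f_s-\nabla\ell_s)\big].$$
Since $\int|\nabla_yk_s|\,dp\le\sqrt{Q_s/s}$, the norm $\|j_s\|_{L^1(p)}$ is integrable in time. So the density of $\rho_s$ is absolutely continuous and almost everywhere differentiable as a curve in $L^1(p)$. Because $R$ is Lipschitz in TV, $R[\rho_s]$ is absolutely continuous too.

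At a common point of differentiability, apply (6) to time increments of both signs. This shows that $\frac d{d\tau}R[\rho_s]$ equals (8) with $\phi=\phi^{\rho_s}$. Subtracting (7) proves (3), and Lemma 3(a) then gives (4).

Since $F_S(p_S)=R[p]$, identity (3) implies $F_s(\mu_s)\ge R[p]$. Together with $F_s^*\le R[p]+B$, this proves the first two claims in (5) for $s>0$.

**Step 4: the endpoint.** We now have $\mathbb E_{\mu_s}Q_s\le4B+2d$ for all $s>0$. Thus $\mathbb E_{\mu_s}|V_s|=O(s^{-1/2})$, and $X_0$ exists almost surely.

Applying $K_s$ moves a sample of $\mu_s$ by a mean squared distance $s\,\mathbb E_{\mu_s}Q_s\to0$, so $\rho_s\to\mu_0$ weakly. Since $\mathrm{KL}(\rho_s\mid p)\le B$, the densities are uniformly integrable and converge weakly in $L^1(p)$. By (6), lower semicontinuity of KL, and data processing,
$$F_0(\mu_0)\ge\limsup_{s\downarrow0}F_0(\rho_s)\ge\sup_{s>0}F_s(\mu_s).$$
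This gives the rest of (5). ∎

## C Proof of Theorem 1

**Step 1: small dissipation implies closeness in total variation.** Fix $s>0$. Suppose $\mathrm{KL}(\mu^n\mid p_s)\le B$ and $I(\mu^n\mid\nu^n)\to0$, where $\nu^n=\nu_s^{\mu^n}$. We claim that $\mathrm{TV}(\mu^n,\mu_s^*)\to0$.

Let $g_n=\sqrt{d\mu^n/d\nu^n}$. Since $e^{-B}p_s\le\nu^n\le e^Bp_s$, on each ball $g_n$ is bounded in $L^2$ and $\nabla g_n\to0$ in $L^2$. By the Poincaré inequality on balls, every subsequence has a further subsequence that converges in $L^2_{\rm loc}$ to a constant. Both $(\mu^n)$ and $(\nu^n)$ are tight, the former by the KL bound. Hence the constant is $1$, and $\mathrm{TV}(\mu^n,\nu^n)\to0$.

The monotonicity noted after (6) now gives
$$\mathrm{KL}(\nu^n\mid\mu_s^*)+\mathrm{KL}(\mu_s^*\mid\nu^n)=\int(f_s^{\mu^n}-f_s^*)\,d(\nu^n-\mu_s^*)\le\int(f_s^{\mu^n}-f_s^*)\,d(\nu^n-\mu^n)\le2B\,\mathrm{TV}(\nu^n,\mu^n).$$
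Pinsker's inequality proves the claim.

**Step 2: passing to the limit.** Take solutions with $\lambda_n\to\infty$ and $\varepsilon_n\le\varepsilon_0$ whose gaps $G_0^n$ converge to the limit superior in the theorem. Let $S_0=1/(2\varepsilon_0)$, which is at most every starting level. By (3),
$$\int_0^{S_0}I(\mu_s^n\mid\nu_s^n)\,ds\le B/\lambda_n.$$
Along a subsequence, the integrand tends to zero for almost every $s$. By (5) and Step 1, $\mathrm{TV}(\mu_s^n,\mu_s^*)\to0$ for those $s$.

For $s'\in(0,S_0)$, equations (4) and (5) and Lemma 4 give
$$G_0^n\le D(s')+G_{S_0}^n+\int_{s'}^{S_0}c_s\sqrt{2\,\mathrm{TV}(\mu_s^n,\mu_s^*)}\,ds.$$
The integral tends to zero by dominated convergence. By Lemma 3(c),
$$G_{S_0}^n\le F_{S_0}^*-R[p]\le\tfrac12e^B\,\mathrm{Var}(p)\,\varepsilon_0.$$
Let $n\to\infty$ and then $s'\downarrow0$, using Lemma 3(b). ∎

## D Proofs of Theorem 2 and Corollary 1

We use three facts throughout. By Lemma 2 and the LSI,
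$$I(\mu_s\mid\nu_s)\ge2\alpha_sG_s,\qquad \mathrm{KL}(\mu_s\mid\mu_s^*)\le G_s.$$
By (5) and Lemma 3(b), $G_0\le\liminf_{s\downarrow0}G_s$. Note also that $\dot\omega=\lambda\alpha\omega/2$ and $\omega(1)\le s_\lambda$.

**Part (i).** Dropping the last term in (4) gives $\dot G_s\le-2\lambda\alpha_sG_s+D'(s)$. Hence $\frac d{d\tau}(\omega G)\le\omega D'$, and
$$G_0\le B\,\omega(1)+\int_0^1\omega D'\,ds.$$
For $t\in(0,1)$, the set $\{s\in[0,1]:\omega(s)>t\}$ is an interval starting at $0$. Call its length $l(t)$. By Lemma 3(b),
$$\int_0^1\omega D'\,ds=\int_0^1D(l(t))\,dt\le2NL^2\int_0^1l(t)\,dt=2NL^2s_\lambda.$$

**Part (ii).** Here we keep the last term in (4). Let $\theta=\lambda/(1+\lambda)$. The pointwise inequality $\lambda|x-z|^2+|z|^2\ge\theta|x|^2$ gives
$$\lambda I(\mu_s\mid\nu_s)+I(\mu_s\mid p_s)\ge\theta\,\mathbb E_{\mu_s}|\nabla f_s|^2.$$
Write $\mathbb E_*$ for expectation under $\mu_s^*$. Spending half of the dissipation in (4) on this inequality, we obtain
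$$\dot G_s\le-\lambda\alpha_sG_s+\frac{\mathbb E_*|\nabla f_s^*|^2}{2\lambda}+\frac\theta2\,\mathbb E_*\big[|\nabla f_s^*|^2-|\nabla f_s|^2\big]+\frac\theta2\,(\mathbb E_*-\mathbb E_{\mu_s})|\nabla f_s|^2.\tag{9}$$

The last term involves only the lower tail of a non-negative variable, so it needs no supremum bound (cf. Maurer, 2003). For $U\ge0$ and $t>0$, the inequality $e^{-x}\le1-x+x^2/2$ on $[0,\infty)$ gives
$$\log\mathbb E_*e^{t(\mathbb E_*U-U)}\le t^2\,\mathbb E_*U^2/2.$$
By (F1),
$$(\mathbb E_*-\mathbb E_{\mu_s})|\nabla f_s|^2\le e_s\sqrt{2G_s},\qquad e_s:=\big(\mathbb E_*|\nabla f_s|^4\big)^{1/2}.\tag{10}$$

By Lemma 1(b,c), both $e_s$ and $\mathbb E_*|\nabla f_s^*|^2$ are at most $N^2L^2$. By (M), data processing and Pinsker's inequality, $|\nabla(f_s^*-f_s)|\le MQ_s\sqrt{G_s/2}$. Therefore
$$\mathbb E_*\big[|\nabla f_s^*|^2-|\nabla f_s|^2\big]\le2\,\mathbb E_*\big[|\nabla f_s^*|\,|\nabla(f_s^*-f_s)|\big]\le N^2LM\sqrt{2G_s}.$$
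So (9) takes the form
$$\dot G_s\le-\lambda\alpha_sG_s+\mathfrak a_s+\mathfrak b_s\sqrt{G_s},\tag{11}$$
with $\mathfrak a_s=N^2L^2/(2\lambda)$ and $\mathfrak b_s=N^2L(L+M)/\sqrt2$.

To integrate (11) for any non-negative $\mathfrak a,\mathfrak b$, let $\bar U$ be the supremum of $\omega^2G$ on $[s,1]$. Multiplying by $\omega^2$ and integrating gives
$$\bar U\le B\,\omega(1)^2+\int_s^1\mathfrak a\,\omega+\sqrt{\bar U}\int_s^1\mathfrak b\,\omega.$$
By Young's inequality,
$$\omega(s)^2G_s\le2B\,\omega(1)^2+2\int_s^1\mathfrak a\,\omega+\Big(\int_s^1\mathfrak b\,\omega\Big)^2.\tag{12}$$
Letting $s\downarrow0$ proves (ii).

For log-concave $p$, Lemma 1(b) replaces $Q_s$ by $1$ in this argument, and Lemma 3(a,b) gives $D(s)\le L^2s/2$. So both (i) and (ii) hold with $N=1$.

**Part (iii).** By (4) and Lemma 4, $\dot G_s\le-2\lambda\alpha_sG_s+c_s\sqrt{G_s}$. Thus, for every $t>0$,
$$\frac d{d\tau}\sqrt{\omega^4G+t}\le\tfrac12c_s\,\omega^2.$$
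Integrate and let $t\downarrow0$. ∎

**Proof of Corollary 1.** Set $\alpha=0$ on $(1,S]$. In case (a), (F3) allows $\alpha=e^{-B}(1+1/a)^{-1}$ on $[0,1]$, and then $s_\lambda\le2/(\lambda\alpha)$.

In case (b), let $s_1=8r^2/\log\lambda$. If $s_1\ge1$ there is nothing to prove. Otherwise (F3) allows $\alpha=0$ on $[0,s_1]$ and
$$\alpha=\frac{e^{-B}}{6(4r^2+1)\sqrt\lambda}\quad\text{on }(s_1,1].$$
With this value of $\alpha$, $s_\lambda\le s_1+2/(\lambda\alpha)$. The rates follow from Theorem 2(i,ii). ∎

## E Proof of Theorem 3

The upper bound is Corollary 1. For the lower bound it suffices to take $d=2$. Additional independent coordinates, uniform on $[-d^{-1/2},d^{-1/2}]$ and ignored by the reward, decouple from the first two.

Below, $\gamma\in(0,1/2)$ is a small absolute constant, $\lambda_0$ is chosen after $\gamma$, and $C$ denotes absolute constants independent of $\gamma$.

### E.1 The Data and Two Estimates

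Let $p=q\otimes\mathrm{Unif}[-\delta,\delta]$ with $\delta^2=\gamma s_0$, where

- in Class I, $q=\mathrm{Unif}[-1,1]$ and $s_0=\gamma^2/\lambda$;
- in Class II, $q=\mathrm{Unif}([-2,-1]\cup[1,2])$ and $s_0=1/(4\log\lambda)$.

The first measure satisfies LSI$(1)$, being a $1$-Lipschitz image of a standard Gaussian. In both cases $\delta^2$ is a constant multiple of $h$. For large $\lambda$, $\delta\le1/4$ and $s_0\le1/2$.

Let $\psi(x_1)$ be $x_1$ clipped to $[-1,1]$, and let $\xi(x_2)$ be $x_2$ clipped to $[-\delta,\delta]$. The posterior factorizes, so $\psi_s=K_s\psi$ depends only on $y_1$ and $\xi_s=K_s\xi$ only on $y_2$. Both are odd. Both are non-decreasing, by the covariance formula in Lemma 1.

Let $q_s=q*\mathcal N(0,s)$, let $\bar\mu_s$ be the first marginal of $\mu_s$, and set
$$m_s=\int\psi_s\,d\bar\mu_s,\qquad m^*=\int\psi\,d\mu_0^*.$$
By Proposition 1, $m_s\to m_0$. By Lemma 2 and Pinsker's inequality,
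$$G_0\ge\tfrac12(m^*-m_0)^2.\tag{13}$$

For each reward below and on each $[s',S]$, the drift of (1) is Lipschitz in space, because $p$ has compact support. The field $\nabla f_s^\mu$ is also bounded, and Lipschitz in $\mu$ for TV. The Girsanov–Pinsker fixed-point argument (cf. Lacker, 2018) therefore gives a unique solution.

**The fine coordinate is hidden at high noise.** We have $|\xi_s|\le\delta$ and $\xi_s'=\mathrm{Var}(X_2\mid y_2)/s\le\delta^2/s$. Hence $|\xi_s|\le\delta^2|y_2|/s$. Using oddness and $\mathbb E_{p_s}\cosh(ty_2)\le e^{t^2(s+\delta^2)/2}$, we get
$$1\le\mathbb E_{p_s}e^{t\xi_s}\le e^{v_st^2/2}\quad(t\in\mathbb R),\qquad v_s:=\min\{\delta^2,\ 2\delta^4/s\}.\tag{14}$$

**The coarse coordinate is frozen at low noise.** By Lemma 1(d),
$$\zeta^2:=\lambda\int_0^{s_0}\mathbb E_{q_s}(\psi_s')^2\,ds\le\lambda\,\mathbb E\,\mathrm{Var}\big(\psi(X_1)\mid X_1+\sqrt{s_0}Z_1\big).$$
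In Class I, the estimator $\psi(y_1)$ gives $\zeta^2\le\lambda s_0=\gamma^2$. In Class II, the estimator $\mathrm{sign}(y_1)$ gives $\zeta^2\le2\lambda e^{-1/(2s_0)}=2/\lambda$. So $\zeta\le\gamma$ in both classes for large $\lambda$.

Consider (1) with a prescribed potential $f$, regular as above, that satisfies $|\partial_1f_s|\le a\psi_s'$ on $(0,s_0)$. We claim that
$$|m_s|\le2\,\mathrm{TV}(\bar\mu_{s_0},q_{s_0})+\zeta a\qquad(0<s\le s_0).\tag{15}$$
First replace the law at level $s_0$ by $q_{s_0}(dy_1)\,\mu_{s_0}(dy_2\mid y_1)$. This changes $m_s$ by at most the first term.

Then delete $\lambda\partial_1f$ from the drift. The first coordinate now has marginals $q_s$, under which $\psi_s$ has mean zero. By (F4), with the expectation under this last process, the deletion costs at most $\zeta^2a^2/4$ in KL. Pinsker's inequality proves (15).

### E.2 Non-linear Rewards: $M\ge2$

Let $k=\min\{M/2,1/\delta\}\ge1$. Let $H$ be the convex function with $H(0)=0$ whose derivative is $z/4$ clipped to $[-1/k,1/k]$. With $m=\int\psi\,d\rho$ and $b=\int\xi\,d\rho$, define
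$$R[\rho]=b-H(kb-m).$$
This functional is concave, with
$$\phi^\rho=\beta\psi+(1-k\beta)\xi,\qquad \beta=H'(kb-m).$$
The bounds $B=L=3$ hold. Since $k\delta\le1$, the coefficient $\beta$ is $1$-Lipschitz in TV, so (M) holds with constant $2k\le M$.

**The optimum.** Let $U$ be symmetric with $|U|\le1$ and $\mathbb EU^2\ge1/3$. For $t\in[0,1]$, its mean under the tilt $e^{tU}$ is
$$\frac{\mathbb E[U\sinh tU]}{\mathbb E\cosh tU}\in[t/5,\ t].$$
By Lemma 2, $\mu_0^*$ is the product tilt with coefficient $\beta^*=H'(kb^*-m^*)$, where $b^*=\int\xi\,d\mu_0^*$. If $\beta^*<0$, then $m^*<0<b^*$, which contradicts this equation. Hence $0\le\beta^*\le1/k$, and
$$\beta^*/5\le m^*\le\beta^*,\qquad b^*\ge\delta^2(1-k\beta^*)/5.$$
Either $\beta^*=1/k\ge k\delta^2$, or
$$4\beta^*=kb^*-m^*\ge k\delta^2/5-6\beta^*/5.$$
In both cases $\beta^*\ge k\delta^2/26$, so $m^*\ge k\delta^2/130$.

**The dynamics.** Let $b_s=\int\xi_s\,d\mu_s$ and $\beta_s=H'(kb_s-m_s)$. Since $R[p]=0$ and $H\ge0$, (5), (14) and (F1) give
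$$\mathrm{KL}(\mu_s\mid p_s)\le b_s\le\sqrt{2v_s\,\mathrm{KL}(\mu_s\mid p_s)}.$$
Thus $0\le b_s\le2v_s$.

Given the deterministic function $\beta_s$, the first coordinate solves a scalar SDE with drift $(1+\lambda)(\log q_s)'+\lambda\beta_s\psi_s'$. Since $\psi_s'\ge0$, pathwise comparison shows that increasing the function $\beta$ increases this coordinate, and hence $m_s$.

For a constant coefficient $\bar\beta\ge0$, the scalar SDE is (1) for data $q$ and the linear reward $\bar\beta\psi$. Denote its marginals and means by $\tilde\mu_s$ and $\tilde m_s$. By (5) and Pinsker's inequality,
$$\mathrm{KL}(\tilde\mu_s\mid q_s)\le\bar\beta\,\tilde m_s\le\bar\beta\sqrt{2\,\mathrm{KL}(\tilde\mu_s\mid q_s)},$$
and therefore
$$|\tilde m_s|\le2\,\mathrm{TV}(\tilde\mu_s,q_s)\le2\bar\beta.\tag{16}$$

Now take $\bar\beta=\sup_{[s,S]}|\beta|$. Comparison and symmetry give $|m|\le2\bar\beta$ on $[s,S]$. Since $|\beta|\le(kb+|m|)/4$, it follows that $\bar\beta\le\frac k2\sup_{[s,S]}b$. Consequently,
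$$|\beta_s|\le2\gamma k\delta^2\ \text{ on }[s_0,S],\qquad |\beta_s|\le k\delta^2\ \text{ on }(0,s_0).$$
Compare with the process whose coefficient equals these two upper bounds. Applying (16) and then (15) to that process gives
$$m_0\le4\gamma k\delta^2+\zeta k\delta^2\le5\gamma k\delta^2.$$
For $\gamma\le1/1300$, (13) yields $G_0\ge\frac12(k\delta^2/260)^2$. Since $k^2\delta^4=\min\{M^2\delta^4/4,\ \delta^2\}$, this is the required bound for $M\ge2$.

### E.3 Linear Rewards

For $M<2$, it suffices to find a linear reward with gap $\Omega(\delta^4)$. Let $\chi=(1+\psi)/2$ and
$$R[\rho]=\int\chi(x_1)\,\xi(x_2)\,d\rho.$$
Then $f_s=\chi_s\xi_s$, where $\chi_s=(1+\psi_s)/2\in[0,1]$.

The first marginal of $\mu_0^*$ has $q$-density proportional to
$$\frac{\sinh(\delta\chi)}{\delta\chi}=1+\frac{\delta^2\chi^2}6+O(\delta^4).$$
Since $\mathbb E_q[\psi\chi^2]=\frac12\mathbb E_q\psi^2\ge\frac16$, we have $m^*\ge\delta^2/40$ for large $\lambda$. By (13), it remains to show that $m_0\le\delta^2/80$.

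**Class I.** Because $|\chi_s|\le1$, the bound (14) also holds with $f_s$ in place of $\xi_s$. As in Section E.2, this gives $\mathrm{KL}(\mu_s\mid p_s)\le2v_s$.

The marginal $\bar\mu_s$ solves the scalar Fokker–Planck equation with drift $(1+\lambda)(\log q_s)'+\lambda z_s$, where
$$z_s(y_1)=\chi_s'(y_1)\,\mathbb E_{\mu_s}[\xi_s\mid y_1].$$
Log-concavity of $q$ gives $|\chi_s'|\le1/2$. Apply (F1) and (14) conditionally on $y_1$, and use the chain rule for KL:
$$\mathbb E_{\bar\mu_s}z_s^2\le\tfrac14\cdot2v_s\,\mathrm{KL}(\mu_s\mid p_s)\le v_s^2.$$
By (F2) and (F4),
$$\mathrm{KL}(\bar\mu_s\mid q_s)\le\frac\lambda4\int_0^\infty v_t^2\,dt=\lambda\delta^6=\gamma^3\delta^4.$$
Hence $m_0\le\sqrt{2\gamma^3}\,\delta^2\le\delta^2/80$ for small $\gamma$.

**Class II.** We have $|\partial_2f_s|\le\delta^2/s$ and $\partial_1f_s=\chi_s'\xi_s$. Under $p_s$ the last two factors are independent. Lemma 1(b,c) gives $\mathbb E_{q_s}|\chi_s'|^4\le C$, and (14) gives $\mathbb E_{p_s}\xi_s^4\le Cv_s^2$. Since $\mu_s^*\le e^{2\delta}p_s$, the quantity $e_s$ in (10) satisfies $e_s\le C\delta^4/s^2$ on $[s_0,1]$. Therefore
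$$\int_{s_0}^1e_s\,ds\le C\gamma\delta^2.$$

For a linear reward $f_s=f_s^*$. So (9) and (10) give (11) with $\mathfrak a_s=e_s/(2\lambda)$ and $\mathfrak b_s=e_s/\sqrt2$. By (F3), we may take $\alpha$ to be a positive absolute constant on $[1/2,1]$ and zero elsewhere. Then $\omega(s_0)=1$, and (12) gives
$$G_{s_0}\le C/\lambda+C\gamma^2\delta^4.$$

By (14), the first marginal of $\mu_{s_0}^*$ has density at least $e^{-v_{s_0}/2}$ with respect to $q_{s_0}$. Its TV distance from $q_{s_0}$ is therefore at most $v_{s_0}/2\le\gamma\delta^2$. Lemma 2 and Pinsker's inequality now give
$$\mathrm{TV}(\bar\mu_{s_0},q_{s_0})\le C\gamma\delta^2+C\lambda^{-1/2}.$$
Finally, (15) with $a=\delta/2$ and $\zeta\le\sqrt{2/\lambda}$ yields
$$m_0\le C\gamma\delta^2+C\lambda^{-1/2}.$$
Since $\delta^2=\gamma/(4\log\lambda)$, this is at most $\delta^2/80$ once $\gamma$ is small and $\lambda$ is large. ∎
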